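# Density Recovery from Unweighted Nearest-Neighbor Graphs: The Sharp Degree Threshold in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how sparse a nearest-neighbor graph can be and still determine the density of its sample. Draw $n$ points from a smooth planar density $p$, and observe only their directed, unweighted $k$-nearest-neighbor graph. Existing guarantees for recovering $p$ up to a constant factor require $k\gg\sqrt{n\log n}$. We prove that $k\to\infty$ suffices, however slowly, and that this condition is necessary. On the unit disc, for large $n$ and every $k\le\sqrt n$, the minimax risk for $\log p$ satisfies
$$c\,k^{-C}\le \mathcal R(n,k)\le C\,k^{-c}.$$
Recovery is therefore possible far below the connectivity threshold. The estimator extracts the score $\nabla\log p$ from unreciprocated edges and averages it over a hierarchy of scales. The lower bound uses Möbius deformations of the disc.

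## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from an unknown density $p=e^u$ on $\Omega\subset\mathbb R^2$. For distinct sample points $x,y$, set
$$A(x,y)=\mathbf 1\{\text{fewer than $k$ points other than $x$ are closer to $x$ than $y$ is}\}.$$
We observe the matrix $A$, and no coordinates or distances. The graph is invariant under dilations, so the goal is to estimate $u(X_1),\dots,u(X_n)$ up to a common additive constant.

Von Luxburg and Alamgir [vLA13] posed this problem. Hashimoto, Sun and Jaakkola [HSJ15] obtained consistency for $k\gg\sqrt{n\log n}$ under an equicontinuity hypothesis, while their experiments worked with logarithmic and even constant degrees. This left open how large $k$ has to be.

We settle the question in the plane: **consistent recovery is possible if and only if $k\to\infty$.**

**What Hop Distances Miss.** Rescaled hop distances converge to the metric with line element $\sqrt p\,|dx|$ [AvL12]. Pushing $p$ forward by a conformal map leaves this metric unchanged, but changes the density. The limiting metric therefore cannot identify $p$.

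**What One-Way Edges Reveal.** If $A(x,y)=1$ and $A(y,x)=0$, then $y$ has the smaller neighborhood. Heuristically, such edges give each vertex a signal about $\nabla u$ of size
$$r=\sqrt{k/n}.$$
Since $nr^2=k$, an argument covering all $k\to\infty$ cannot lose any factor that grows with $n$.

The main difficulty is that the directions of the edges must be estimated from the same graph. Their errors are much larger than $r$ and are correlated with the signal. We pass directions through a sequence of scales, placed so that only consecutive scales use common randomness. A correlation that reaches a large scale then carries one small factor for every scale it crosses. At small scales, reflection symmetry supplies the factor $r$.

**On Connectivity.** The connectivity threshold is of order $\log n$ [BBSW05]. Below it there are small components that cannot be located, so we use a loss that averages over vertices.

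**Notations.** We write $B(x,\rho)$ for a disc, and $\ell(x)=\sqrt{k/(\pi np(x))}$ for the typical neighborhood radius at $x$. An edge is *mutual* if it is present in both directions. Paths, components and the hop distance $T$ refer to mutual edges. An ordered pair $z=(x,y)$ has length $\rho=|y-x|$, midpoint $w$ and direction $e=(y-x)/\rho$; primes refer to a second pair $z'$. Constants $c,C>0$ may change between lines. They may depend on $\Omega$ and $\beta$ in Assumption 1, except that constants in exponents of powers are absolute.

**Organization.** Section 2 reviews earlier work, and Section 3 defines the estimator. Sections 4 and 5 state the upper and lower bounds. Appendix A proves the theorems, using the lemmas of Appendix B.

## 2 Relations to the Literature

The asymmetry of a neighborhood has been used to estimate density gradients since Fukunaga and Hostetler [FH75]. Reading this asymmetry from an unweighted graph, and then integrating it, is the idea of [vLA13]. Terada and von Luxburg [TvL14] built on it for ordinal embedding, with $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$ in dimension $d$.

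Closest to our work is [HSJ15], which uses the stationary law of a random walk in that same range of $k$. Arias-Castro [AC17] proves consistent embedding for $k\gg\sqrt{n\log n}$ when all local distance comparisons are also observed. Cucuringu and Woodworth [CW15] give an algorithm that aligns locally embedded patches. These works do not provide guarantees below the connectivity threshold.

Our hierarchy is related to multiscale synchronization on grids [AMMSS18], where dimension two is critical for continuous groups. There the grid is known and the measurements are independent. Here the geometry and the measurements come from the same points. Our concentration argument for hop distances follows the first-passage percolation methods of Kesten [Kes93] and Talagrand [Tal95], and uses isotropy as in Howard and Newman [HN01].

## 3 Estimator, Graph and Density

### 3.1 A Multiscale Estimator

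The following definitions are for $k$ above an absolute constant. For smaller $k$, output zero.

**Scales.** Let $a=10^{-8}$ and $s_0=1$, and define
$$h_t=\min\{ks_t,\;1/(rs_t)\},\qquad M_t=h_{t-1}^{\,a},\qquad s_t=M_ts_{t-1}.$$
Let $L+1$ be the first index with $rs_{L+1}>k^{-1/4}$, and put $\sigma=rs_L$. For $k\le\sqrt n$ we have $L\ge2$ and $k^{-1/3}\le\sigma\le k^{-1/4}$.

**Rulers.** At each level $t\ge1$ we define an estimate $D_t(x,y)$ of $|x-y|/\ell(x)$.

Call the level *small* if $s_t\le k^{400}$. Let $\bar T(x,y)$ be the average of $T(x,\cdot)$ over $y$ and its mutual neighbors, and let
$$\Phi(d)=\frac1\pi\int_{|v|\le1}\big\lceil|(d,0)+v|\big\rceil\,dv,\qquad D_t(x,y)=\frac{\Phi^{-1}(\bar T(x,y))+\Phi^{-1}(\bar T(y,x))}2 .$$
Here $\Phi^{-1}=0$ below $\Phi(0)$. At a small level every vertex is called *anchored*, and we set $\theta_t=\mu_t=1$.

At a *large* level, put $m_t=s_t^{1/400}$ and $q_t=s_t^{1/4}$. A vertex is *anchored* if a path with edges of length at most $rm_t^2$ leads from it to distance more than $rm_t^3$. Consider a Poisson process of intensity $k/(\pi r^2)$ on the plane. Let $\theta_t$ be the probability that an added point is anchored. Let $\mu_tq_t$ be a median of the hop distance between the anchored vertices nearest to two points at distance $rq_t$. Set $D_t=T/\mu_t$.

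The numbers $\theta_t,\mu_t$ depend only on $n$ and $k$. The indicator $\chi_t(x)$ that $x$ is anchored is used only in the analysis.

**Weights.** Let $\varphi(\xi)=(1-|\xi|)_+$. Let $a_t=1$ for even $t$ and $a_t=2$ for odd $t$. For two pairs $z,z'$, put $v=(w'-w)/\rho$ and
$$F_t(z,z')=\frac{s_t^2}{\rho^2}\,\varphi\Big(\frac{2\rho'}{s_{t-1}}-2\Big)\,\varphi\big(10^3(|v|^2-a_t^2)\big)\,\varphi\big(10^3\,v\cdot e\big)\,\varphi\big(M_t^2(1-e\cdot e')\big).\tag{1}$$
Set $F_t=0$ unless $s_t/4\le\rho\le4s_t$. Thus $F_t$ selects shorter pairs that are nearly parallel to $z$ and lie beside it. It is a function of the six distances, because
$$\begin{aligned}
2\rho\rho'\,e\cdot e'&=|x-y'|^2+|y-x'|^2-|x-x'|^2-|y-y'|^2,\\
4\rho^2\,v\cdot e&=|x-x'|^2+|x-y'|^2-|y-x'|^2-|y-y'|^2,\\
4\rho^2|v|^2&=|x-x'|^2+|x-y'|^2+|y-x'|^2+|y-y'|^2-\rho^2-\rho'^2 .
\end{aligned}$$
Let $\widehat F_t$ be this function evaluated at the six values of $D_t$. It vanishes unless all six are at most $17s_t$. Define $c_t$ by
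$$c_t\,(\theta_tk/\pi)^2\int F_t(z,z')\,dz'=1.$$
The integral is the same for all $z$ with $s_t/4\le\rho\le4s_t$.

**Score estimates.** Set
$$\omega_0(x,y)=A(x,y)-A(y,x),\qquad \omega_t(z)=\operatorname{clip}_{s_t^4}\Big(c_t\sum_{z'}\widehat F_t(z,z')\,\omega_{t-1}(z')\Big).\tag{2}$$
The sum is over ordered pairs of distinct vertices, and $\operatorname{clip}_b$ is projection onto $[-b,b]$.

**Integration.** Let $\mathcal A(x)=\{y:s_L/2\le D_L(x,y)\le3s_L/2\}$ and $\Delta=\operatorname{clip}_{\sqrt\sigma}(D_L\,\omega_L)$. The estimator $\widehat u$ is any minimizer of
$$\mathcal Q(f)=\frac1n\sum_x\frac1{|\mathcal A(x)|}\sum_{y\in\mathcal A(x)}\big|f(y)-f(x)-\Delta(x,y)\big|,\tag{3}$$
where empty averages are zero. Given the numbers $\theta_t,\mu_t,c_t$, this takes polynomially many operations and one linear program.

### 3.2 Assumptions on the Density

**Assumption 1 (Smooth Log-Density).** The set $\Omega$ is bounded, open and convex. On $\Omega$, the quantities $|u|$, $|\nabla u|$ and $\|\nabla^2u\|$ are at most $\beta$.

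For functions on the vertices, we use the pseudometric
$$\mathcal L(f,g)=\inf_{b\in\mathbb R}\frac1n\sum_{i=1}^n\min\{1,\,|f(X_i)-g(X_i)-b|\}.$$
The minimax risk is $\mathcal R(n,k)=\inf_{\widehat u}\sup_p\mathbb E\,\mathcal L(\widehat u,u)$. The infimum is over all estimators based on the graph, and the supremum is over densities satisfying Assumption 1.

## 4 Recovery with Diverging Degree

**Theorem 1 (Density Recovery: Upper Bound).** *Under Assumption 1, for all $1\le k\le\sqrt n$, the estimator (3) satisfies*
$$\mathbb E\,\mathcal L(\widehat u,u)\le Ck^{-c}.$$
*Here $c>0$ is absolute, and $C$ depends only on $\Omega$ and $\beta$.*

The estimator knows neither $\Omega$ nor $\beta$. The bound is uniform in $n$, so any prescribed accuracy is attained at a fixed degree. We have not optimized the constants, and the construction is not intended as a practical algorithm.

## 5 Bounded Degree and Möbius Deformations

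**Theorem 2 (Density Recovery: Lower Bound).** *Let $\Omega$ be the unit disc and $\beta=2$. There are absolute constants $c,C,n_0$ such that, for $n\ge n_0$ and $1\le k\le\sqrt n$,*
$$\mathcal R(n,k)\ge c\,k^{-C}.$$

Thus more samples cannot make up for a bounded degree, even when the support is known. The two theorems together identify the threshold.

**Corollary 1 (Sharp Degree Threshold).** *In the setting of Theorem 2, let $k_n\le\sqrt n$. Then $\mathcal R(n,k_n)\to0$ if and only if $k_n\to\infty$.*

The exponents in the two bounds do not match, and we do not determine the optimal power of $k$.

## A Proofs of Theorems

We use three standard facts.

- *Mecke's formula* [LP17]. The expected sum over distinct tuples of Poisson points equals the integral, against the product intensity, of the expectation with that tuple added.
- *Poisson likelihoods.* For Poisson laws $P,P'$ with intensities $\lambda,\lambda'$,
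$$\int(\sqrt{dP}-\sqrt{dP'})^2\le\int(\sqrt\lambda-\sqrt{\lambda'})^2,\qquad \int\frac{(dP)^2}{dP'}=\exp\int\frac{(\lambda-\lambda')^2}{\lambda'}.$$
- *Talagrand's inequality* [Tal95]. Let $\mathcal E,\mathcal E'$ be events in a product space. Suppose each element of $\mathcal E$ has a nonempty set $I$ of coordinates on which it differs from every element of $\mathcal E'$ in at least $d\sqrt{|I|}$ places. Then $\mathbb P(\mathcal E)\mathbb P(\mathcal E')\le e^{-d^2/4}$.

### A.1 Proofs for Section 4

**Proof of Theorem 1.** Since $\mathcal L\le1$, we may take $k$ large in terms of $\Omega$ and $\beta$. Put $\gamma=10^{-4}$ and $\eta_t=h_t^{-\gamma/2}$. For $1\le t\le L$ and each fixed $\epsilon>0$,
$$h_t\ge k^{1/4},\quad h_{t-1}^{1-a}\le h_t\le h_{t-1}^{1+a},\quad M_t^{100}\le h_t^{\gamma/10},\quad \sum_{j=0}^Lh_j^{-\epsilon}\le C_\epsilon k^{-\epsilon/4}.\tag{4}$$
The last bound follows from $h_j^{-\epsilon}\le(ks_j)^{-\epsilon}+(rs_j)^\epsilon$ and $s_{j+1}\ge2s_j$. Lemma 1 gives $\theta_t\ge1/2$, so $c_t\asymp M_t^3/(k^2s_t^4)$.

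Until Step 5, the sample is a Poisson process of intensity $np$.

**Step 1: Localization.** A *frame* is a pair $z$ of points in the plane together with a unit of length $\ell$. Put $B_z=B(w,1000\rho)$, and let $N_z$ count the sample points in $B_z$.

A frame of level $L$ has $\ell=\ell(w)$, $\rho/(\ell s_L)\in[1/3,2]$ and $B_z\subset\Omega$. A *child* of a level-$t$ frame is any pair $z'$ for which the four arguments of $\varphi$ in (1), computed in the unit $\ell$, have absolute value at most $1.1$. The child inherits the unit $\ell$ if $s_t\le r^{-1/2}$, and otherwise gets the unit $\ell(w')$. These children are the frames of level $t-1$.

We have $B_{z'}\subset B_z$. Every level-$t$ frame satisfies $\rho/(\ell s_t)\in[1/3,2]$ and
$$\sup_{\xi\in B_z}|\ell(\xi)/\ell-1|\le C(rs_t+r^{1/2})\le Ch_t^{-1/2}.\tag{5}$$

Expectations at a frame are taken with its two points added to the process. An event at level $t$ is *negligible* if its probability is at most $\exp(-(ks_t)^c)$. Negligibility at level $t-1$ implies negligibility at level $t$. Every level-$t$ variable below is bounded by $(s_t(N_z+2))^{Ct}$, where $t\le\log_2s_t$. Its fourth moment is therefore at most $\exp(C\log^2(ks_t))$. So negligible events contribute at most $\nu_t=(ks_t)^{-100}$ to $L^2$ norms.

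Let $\varrho_t=\ell(s_th_t^{-\gamma/3}+10)$. Define $D_t^\circ(x_1,x_2)$ by evaluating $D_t$ on the graph of mutual edges of length at most $\varrho_t$ whose ends lie within $\varrho_t$ of the segment $[x_1,x_2]$. It depends only on points within $2\varrho_t$ of that segment.

For a child $z'$ of $z$, define three kernels.

- $K_t(z,z')$ is $c_tF_t$ evaluated at the true distances, in the unit $\ell$.
- $K_t^\circ(z,z')$ is $c_tF_t$ evaluated at the six values of $D_t^\circ$, provided all six are within $s_th_t^{-\gamma}$ of those true distances. Otherwise $K_t^\circ=K_t$.
- $E_t=K_t^\circ-K_t$.

By (1), for every configuration,
$$0\le K_t,K_t^\circ\le Cc_t,\qquad |E_t|\le CM_t^3h_t^{-\gamma}c_t.\tag{6}$$
Kernels act on functions by summing over the children formed by sample points. If $W(z')$ depends only on the points in $B_{z'}$, then Cauchy–Schwarz on $\{N_z\le Cks_t^2\}$ and Mecke's formula give
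$$\|K_tW\|_2\le CM_t^3\sup\|W\|_2+\nu_t,\qquad\|E_tW\|_2\le\eta_t\sup\|W\|_2+\nu_t.\tag{7}$$

For a level-$t$ frame, put $\kappa_t(z)=\chi_{t+1}(x)\chi_{t+1}(y)$. Let $V_t(z)$ be $\kappa_t(z)$ times the statistic $\omega_t(z)$ computed from the points in $B_z$ alone. It does not depend on the unit, and $V_0=\omega_0$. Define $R_t$ by
$$V_t=\kappa_tK_t^\circ V_{t-1}+R_t.\tag{8}$$

We claim that $R_t(z)=0$ outside a negligible event. Suppose the event $\mathcal G$ of Lemma 1 holds at $z$ and, if $t\ge2$, at all its sample children. By Mecke's formula, the failure of this is negligible. If $\kappa_t(z)=0$, the claim is immediate. Otherwise, by Lemma 1(ii)–(iv), only children with anchored endpoints contribute to (2). For these, $c_t\widehat F_t=K_t^\circ$ and $\omega_{t-1}=V_{t-1}$. The clipping is inactive because $Cc_tN_z^2\le M_t^4$. This proves the claim.

**Step 2: Expansion and symmetry.** Define
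$$J_0=V_0,\qquad J_t=\kappa_tE_tJ_{t-1}+R_t,\qquad H_t=K_tV_{t-1}.$$
Each depends only on the points in its own disc. Substituting $K_t^\circ=K_t+E_t$ in (8) gives, by induction,
$$V_t=J_t+\sum_{j=0}^{t-1}(\kappa_tK_t^\circ)\cdots(\kappa_{j+2}K_{j+2}^\circ)(\kappa_{j+1}K_{j+1})J_j.\tag{9}$$

Lemma 3(i) and (6) give $\|J_1\|_2\le Ck^{-1/2}M_1^6h_1^{-\gamma}$. By (7) and $\eta_tM_t^3\le1/2$, it follows that
$$\|J_t(z)\|_2\le k^{-1/2}s_t^{-3}\qquad(t\ge1).\tag{10}$$

Suppose $s_t\le r^{-1/2}$. All descendants of $z$ then use the same unit, so the definition of $J_t$ commutes with isometries. Also, $J_t$ changes sign when $x$ and $y$ are exchanged. Indeed, $\omega_0$ does so, the clipping is odd, and every kernel is unchanged when both of its pairs are reversed.

Hence reflecting the configuration through $w$ changes the sign of $J_t(z)$. The Hellinger distance between the Poisson law on $B_z$ and its reflection is at most $C\sqrt{ks_t^2}\cdot rs_t$. Cauchy–Schwarz and (10) now give
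$$|\mathbb EJ_t(z)|\le Cr/s_t\qquad(t\ge1).\tag{11}$$
If instead $s_t>r^{-1/2}$, then (11) follows directly from (10).

**Step 3: The mean.** We show that, for $1\le t\le L$,
$$\mathbb EH_t(z)=\ell\,e\cdot\nabla u(w)+O(rk^{-c}).\tag{12}$$
Insert (9) into $H_t=K_tV_{t-1}$. The term ending in $J_j$ is a sum over chains $z=z_t,z_{t-1},\dots,z_j$ of successive children. The points of a chain are distinct, so Mecke's formula turns the expectation into an integral over chains.

Fix a chain. By Lemma 2, all factors preceding $J_j(z_j)$ depend only on points outside $B_{z_j}$. The earlier points of the chain also lie outside that disc. The expectation therefore factors into the expected weight of the chain times $\mathbb EJ_j(z_j)$.

The indicators in the weight depend on disjoint discs, so they are independent. By Lemma 1, $\mathbb E\kappa_{i-1}(z_{i-1})=\theta_i^2(1+O(\eta_i))$. By (6), each $K_i^\circ$ lies between two nonnegative deterministic kernels. By (5) and the definition of $c_i$, both integrate to $1+O(\eta_i)$ against $\theta_i^2n^2p(x')p(y')\,dz'$.

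The total expected weight is thus at most $\theta_{j+1}^{-2}\prod_i(1+C\eta_i)\le C$. By (11), the terms with $j\ge1$ contribute at most $Cr\sum_{j\ge1}s_j^{-1}\le Crk^{-c}$.

For $j=0$, the weight depends on $z_0$ only through $K_1$. Integrate over $z_0$ using Lemma 3(ii). The remaining weight has total mass $\prod_i(1+O(\eta_i))=1+O(k^{-c})$. Between $z$ and $z_1$, the direction changes by $O(\sum_iM_i^{-1})$, the midpoint by $O(\sigma)$, and the unit by a factor $1+O(k^{-c})$. Together with (4), this proves (12).

**Step 4: The variance.** Let
$$P_t(z,dz')=\Big(\frac{\theta_tk}{\pi\ell^2}\Big)^2K_t(z,z')\,dz'.$$
This is a deterministic probability kernel on frames. Define $Y_2=H_2$ and $Y_t=H_t-P_tH_{t-1}$ for $t\ge3$. Then
$$H_t=\sum_{j=2}^tP_t\cdots P_{j+1}Y_j.\tag{13}$$
The variable $Y_j(z)$ depends only on points in $B_z$, and is unaffected by adding the endpoints of $z$.

Write $b_t=\sup_z\|V_t(z)\|_2$. By (7) and (8),
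$$\|V_t-\kappa_tH_t\|_2\le\eta_tb_{t-1}+C\nu_t.\tag{14}$$
For $t\ge3$, split
$$Y_t=K_t(V_{t-1}-\kappa_{t-1}H_{t-1})+(K_t\kappa_{t-1}-P_t)K_{t-1}V_{t-2}.$$
The first term is controlled by (7) and (14). In the second, the coefficient of $V_{t-2}(z'')$ is the difference between a sum over anchored pairs $z'$ and the corresponding integral. The summand is $K_t(z,z')K_{t-1}(z',z'')$, whose Lipschitz constant in $z'$ is at most $M_t^5c_tc_{t-1}/(\ell s_t)$. By Lemma 1(i), the coefficient is at most $M_t^9h_t^{-\gamma}c_{t-1}$ in absolute value, uniformly in $z''$. Summing as in (7), with $c_{t-1}N_z^2\le M_t^8$, yields
$$\|Y_t\|_2\le h_t^{-\gamma/3}b_{t-2}+(ks_t)^{-10}\qquad(t\ge3).\tag{15}$$

Next consider a chain drawn from $P_t,\dots,P_{j+1}$. Its first offset $v$ has bounded density. It is independent of the later offsets and of all directions and normalized lengths. Condition on those variables. The last midpoint is then
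$$w_j=w_{t-1}+G(w_{t-1}),$$
where $G$ depends on its argument only through the units. Since $|\nabla\ell(\cdot)|\le Cr$, induction along the chain shows that $G$ has Lipschitz constant at most $Cr\sum_{i\le L}s_i\le1/2$. So $w_j$ falls in any given disc of radius $Crs_j$ with probability $O(s_j^2/s_t^2)$.

Values of $Y_j$ at frames with disjoint discs are independent. Therefore (13) gives
$$\sqrt{\operatorname{Var}H_t}\le C\sum_{j=2}^t\frac{s_j}{s_t}\sup\|Y_j\|_2.\tag{16}$$

By (12), choose $C_*$ with $|\mathbb EH_t|\le(C_*-1)r$ for all $t$. Put $\bar b_t=C_*r+k^{-2/5}/s_t$. We prove $b_t\le\bar b_t$ by induction on $t\ge1$.

Lemma 3(i) gives $b_1\le Ck^{-1/2}M_1^3\le\bar b_1$, and then (7) gives $\|Y_2\|_2\le k^{-1/20}\bar b_2$. Suppose the claim holds below $t$. By (15) and $\bar b_{j-2}\le M_j^3\bar b_j$, we have $\|Y_j\|_2\le h_j^{-\gamma/5}\bar b_j$ for $3\le j\le t$. Since $s_j\bar b_j\le s_t\bar b_t$, (16) and (4) give $\sqrt{\operatorname{Var}H_t}\le Ck^{-c}\bar b_t$. By (14),
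$$b_t\le(C_*-1)r+Ck^{-c}\bar b_t\le\bar b_t,$$
which closes the induction.

Finally, $\bar b_L\le Cr$ because $\sigma\ge k^{-1/3}$. At every level-$L$ frame we conclude that
$$\big\|V_L(z)-\kappa_L(z)\,\ell\,e\cdot\nabla u(w)\big\|_2\le Crk^{-c}.\tag{17}$$

**Step 5: Integration.** We return to a sample of fixed size. On a set of probability at most $1/2$, the law of $n$ or $n-2$ independent points has density at most $C$ with respect to the Poisson law. To see this, condition the Poisson process on its total size and apply Stirling's formula. Thus (17) and the probability bound for $\mathcal G$ transfer at the cost of a constant.

Let $\Omega'$ be the set of points of $\Omega$ at distance more than $C\sigma$ from $\partial\Omega$, with $C$ large. It is convex, and its complement has probability $O(\sigma)$. Since $ks_L\ge\sqrt n$, the following hold together with probability $1-O(1/n)$:

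- the conclusion of Lemma 4;
- $\mathcal G(z)$ for all level-$L$ frames formed by sample points;
- $\mathcal G(z)$ for a fixed family of $O(\sigma^{-2})$ frames whose discs $B(w,\rho)$ cover $\Omega'$.

Call this event $\mathcal G_*$. On it, an unanchored $x\in\Omega'$ has $\mathcal A(x)=\emptyset$. For an anchored $x\in\Omega'$, the set $\mathcal A(x)$ consists of $\asymp n\sigma^2$ anchored vertices $y$. Each pair $(x,y)$ is a level-$L$ frame with $\omega_L=V_L$. Taylor's formula and Lemma 1(ii) give
$$|u(y)-u(x)-\Delta(x,y)|\le Cs_L|V_L-\ell\,e\cdot\nabla u(w)|+C\sigma k^{-c}.$$
For $x\notin\Omega'$, Lemma 4 bounds the left side by $C\sqrt\sigma$. Summing and using (17),
$$\mathbb E[\mathcal Q(u);\mathcal G_*]\le C\sigma k^{-c}+C\sigma^{3/2}\le C\sigma k^{-c}.\tag{18}$$

Put $f=\widehat u-u$, and let $g(x)$ be the average of $|f(y)-f(x)|$ over $y\in\mathcal A(x)$. Minimality of $\widehat u$ gives $n^{-1}\sum_xg(x)\le2\mathcal Q(u)$.

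Cover the convex set $\{\xi\in\Omega':\operatorname{dist}(\xi,\partial\Omega')>\sigma\}$ by grid squares of side $c\sigma$. On $\mathcal G_*$, each holds $\asymp n\sigma^2$ anchored vertices. Let $g(S)$ be the mean of $g$ over those in $S$.

For equal or adjacent squares $S,S'$, some third square has all its anchored vertices in $\mathcal A(x)$ for every anchored $x\in S\cup S'$. So the mean of $|f(x)-f(x')|$ over anchored $x\in S$, $x'\in S'$ is at most $C(g(S)+g(S'))$.

Join two uniformly chosen squares by the squares along a segment in the convex set. A given square is used with probability $O(\sigma)$, and there are $\asymp\sigma^{-2}$ squares. Hence the mean of $|f(x)-f(x')|$ over all anchored vertices in the squares is at most $C\mathcal Q(u)/\sigma$.

By Lemma 1, the other vertices have expected proportion $O(k^{-c})$. The theorem now follows from (18). ∎

### A.2 Proofs for Section 5

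**Proof of Theorem 2.** Identify the plane with $\mathbb C$, and consider the group of disc automorphisms
$$\phi_\tau(\zeta)=\frac{\zeta+\tanh\tau}{1+\zeta\tanh\tau}.$$
Let $X_i=\phi_\tau(U_i)$, with $U_i$ independent and uniform on the disc. For small $\tau\ge0$, the density $p_\tau$ of $X_i$ satisfies Assumption 1 with $\beta=2$. Let $\pi_G(\tau)$ be the probability of the graph $G$. We show that
$$\sum_G|\pi_G'(\tau)|\le Ck^C.\tag{19}$$

**Step 1: The derivative as a flux.** Möbius maps satisfy
$$|\phi_\epsilon(x)-\phi_\epsilon(y)|^2=|x-y|^2|\phi'_\epsilon(x)||\phi'_\epsilon(y)|.$$
So when $\tau$ increases by $\epsilon$, the vertex $x$ compares $y$ with $y'$ by the sign of
$$|x-y|^2|\phi_\epsilon'(y)|-|x-y'|^2|\phi_\epsilon'(y')|.$$
The sign can change only for $x$ within $O(\epsilon)$ of the bisector of $y,y'$. Since $|\phi'_\epsilon(y)|=1-2\epsilon\operatorname{Re}y+O(\epsilon^2)$, the zero set moves with normal speed at most $|x-y|^2$.

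It follows that $\pi_G$ is Lipschitz. For almost every position of the other points, the other tie curves meet this bisector in finitely many points. By dominated convergence, two comparisons change together with probability $o(\epsilon)$. Thus $\pi'_G$ is the sum over $i$ of the fluxes through the moving bisectors in the variable $X_i$.

Fix a grid of side $r$. For a square $S$ and fixed $X_{-i}=(X_j)_{j\ne i}$, cut $S\cap\Omega$ into faces along the following curves:

- the bisector of any two points that are both among the $k+1$ nearest to some point of $S\cap\Omega$;
- every $k$-nearest-neighbor circle of $X_{-i}$ that meets $S$;
- the lines bounding $S$, and $\partial\Omega$ if it meets $S$.

The graph is constant as $X_i$ ranges over a face $F$. Let $\operatorname{fl}(F)$ be the integral, over the bisector sides of $F$, of $p_\tau$ times the outward normal velocity. Define $Z_i=\operatorname{fl}(F)/\int_Fp_\tau$ for the face $F$ containing $X_i$. Fluxes through shared sides cancel. Writing $S_i$ for the square containing $X_i$, we obtain
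$$\mathbb E[Z_i\mid X_{-i},S_i]=0,\qquad \pi_G'(\tau)=\mathbb E\Big[\mathbf 1\{\text{the graph is }G\}\sum_iZ_i\Big].\tag{20}$$

**Step 2: Orthogonality.** Write $i\sim j$ if some closed disc centered in $\Omega$ meets both $S_i$ and $S_j$, and has at most $k+1$ of the other $n-2$ points in its interior. This relation depends on $X_i,X_j$ only through their squares. If $i\not\sim j$, then the curves defining $Z_j$ do not depend on $X_i\in S_i$. By (20), $\mathbb E[Z_iZ_j;\,i\not\sim j]=0$. Hence
$$\mathbb E\Big(\sum_iZ_i\Big)^2\le\sum_i\mathbb E\big[Z_i^2\,(1+\#\{j\ne i:j\sim i\})\big].\tag{21}$$

**Step 3: One square.** Measure lengths in units of $r$. Let $R$ be one plus the largest radius of a disc that is centered in $\Omega$, meets $S$, and has at most $k+2$ points of $X_{-i}$ in its interior. Let $N$ be two plus the number of points of $X_{-i}$ within $2R$ of $S$. These points include all those defining the curves, and all $X_j$ with $j\sim i$ when $S_i=S$. So there are at most $CN^4$ faces. Chernoff's bound gives $\mathbb P(R>\xi)\le Ce^{-c\xi^2}$, also after removing four points from the sample.

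For a bisector $\mathsf b$ and another of the curves $\mathsf c$, put
$$\alpha(\mathsf b,\mathsf c)=\sup_{\delta>0}\frac{\operatorname{length}\{x\in\mathsf b\cap S:\operatorname{dist}(x,\mathsf c)\le\delta\}}{\delta},\qquad\alpha=\sum_{\mathsf b\ne\mathsf c}\alpha(\mathsf b,\mathsf c).$$
Suppose the bisector sides of a face have total length $l$. At least half of this length is farther than $\delta=l/(2\alpha)$ from all other curves. The inward normal segments of length $\delta/2$ from those points are disjoint and lie in the face. Its area is therefore at least $l^2/(8\alpha)$.

In the original units, $|\operatorname{fl}(F)|\le Cr^3R^2l$. Consequently
$$\sum_{F\subset S}\frac{\operatorname{fl}(F)^2}{\int_Fp_\tau}\le Cr^4R^4N^4\alpha.$$

Each term of $\alpha$ involves at most four sample points, and the expected number of points per rescaled unit area is $O(k)$. Condition on such a tuple, with its farthest point at distance $\xi$ from $S$. The tuple can occur only if $2R\ge\xi$. Bounding $R$ and $N$ through the remaining points gives
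$$\mathbb E[R^4N^5;\,2R\ge\xi\mid\text{tuple}]\le Ck^Ce^{-c\xi}.$$
By Lemma 5, $\mathbb E[R^4N^5\alpha]\le Ck^C$, with an extra factor $r^{-1/2}$ for the $O(1/r)$ squares that meet $\partial\Omega$. There are $O(r^{-2})$ squares in all. So (21) is at most $Cnr^2k^C=Ck^{C+1}$, and (19) follows from (20).

**Step 4: Testing.** Choose $\tau=ck^{-C}$ so that, by (19), the graph laws at $0$ and $\tau$ are within $1/2$ in total variation. We have
$$\log p_\tau(X_i)=\text{const}+4\log|1+U_i\tanh\tau|.$$
For $n\ge n_0$, it follows that $\mathcal L(\log p_\tau,0)\ge c_0\tau$ with probability at least $0.9$, for an absolute $c_0>0$.

Suppose an estimator had risk below $c_0\tau/30$ under both $p_0$ and $p_\tau$. Since $p_0$ is constant, Markov's inequality and the triangle inequality show that $\{\mathcal L(\widehat u,0)>c_0\tau/2\}$ has probability at most $0.1$ under $p_0$ and at least $0.8$ under $p_\tau$. This contradicts the total variation bound. ∎

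## B Supporting Lemmas

Lemmas 1–3 use the Poisson model and the definitions in Step 1 of Appendix A.1.

**Lemma 1.** *Let $z$ be a frame of level $t\ge1$. Write $s=s_t$, $h=h_t$ and $B'=B(w,200\rho)$. There is an event $\mathcal G(z)$, determined by the points in $B_z$, whose complement is negligible with or without the two added points. On it the following hold, whatever the points outside $B_z$.*

*(i) $N_z\le Cks^2$. In a fixed grid of side $\ell sh^{-\gamma}$, every square meeting $B'$ holds $(1\pm h^{-\gamma})\theta_tk/(\pi\ell^2)$ anchored vertices per unit area.*

*(ii) On $B'$ we have $\chi_{t+1}=\chi_t$. Each unanchored vertex of $B'$ lies in a component of at most $s/10$ vertices, none anchored. For anchored $x_1,x_2\in B'$,*
$$\big|D_t(x_1,x_2)-|x_1-x_2|/\ell\big|\le sh^{-\gamma}.$$

*(iii) For anchored $x_1,x_2\in B(w,5\rho)$, we have $D_t(x_1,x_2)=D_t^\circ(x_1,x_2)$.*

*(iv) Vertices within $40s$ hops of $B(w,5\rho)$ lie in $B'$. If $x,y$ are vertices, then $\omega_t(z)$ equals its value computed from the points in $B_z$ alone.*

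*Moreover, a point added in $B'$ is anchored with probability $\theta_t+O(h^{-1/2})$. Also $\theta_t\ge1-Ce^{-ck}$, and $|D_t-T|\le3+T/100$ whenever $T$ is finite.*

**Proof.** Measure lengths in units of $\ell$.

*Small levels.* Put $\varepsilon=k^{-1/10}$. By (5) and Chernoff's bound, outside a negligible event, (i) holds and every square of an $\varepsilon$-grid in $B_z$ has $(1\pm\varepsilon)k\varepsilon^2/\pi$ points. All neighborhood radii in $B(w,900\rho)$ are then $1+O(\varepsilon)$. Two vertices near $B'$ at distance $d$ satisfy
$$d/(1+C\varepsilon)\le T\le\lceil d/(1-C\varepsilon)\rceil,\tag{22}$$
where the upper bound comes from a path within $O(\varepsilon)$ of their segment.

Thus $|T-\lceil d\rceil|\le1+C\varepsilon s$, and $T=\lceil d\rceil$ unless $d$ is within $C\varepsilon s$ of an integer. Averaging gives $\bar T(x_1,x_2)=\Phi(|x_1-x_2|)+O(\varepsilon s)$.

The number $\pi\Phi'(d)$ is the sum, over integers $j\ge1$, of the common chord lengths of circles of radii $j$ and $1$ with centers $d$ apart. For the positive integer $j$ nearest to $d$, the cosine rule gives a chord of length at least $\sqrt7/2$. So $\Phi^{-1}$ is Lipschitz, and (ii) follows from $\varepsilon\ll h^{-\gamma}$.

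If $T$ is smaller than the upper bound in (22), a shortest path has length at most $(1+C\varepsilon)d$, so it stays within $C\sqrt\varepsilon\,s$ of the segment. Otherwise the path along the segment is a shortest one. This proves (iii). Finally, $|\Phi(d)-d|\le2$ gives $|D_t-T|\le3$.

*Large levels: connectivity.* Write $m=m_t\ge k$ and $q=q_t=m^{100}$. Use cells of side $1/10$. Call a cell *good* if every cell within distance $6$ holds between one half and twice $k/(100\pi)$ points. Call a configuration *tame* if no cell holds more than $m$ points and no $m$ bad cells form a connected set, counting diagonal adjacency.

A cell is bad with probability $Ce^{-ck}$, and these events have finite range of dependence. There are at most $C^m$ connected sets of $m$ cells through a given cell. So failure of tameness in $B_z$ is negligible.

In a tame configuration, neighborhood radii are at most $m$ away from the rim. Within distance $3$ of a good cell they lie in $[1/2,2]$, and vertices in adjacent cells there are mutual neighbors.

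If a mutual edge of length $d$ passes through a point $\xi$, the neighborhood of its nearer end contains $B(\xi,d/2)$. That open disc thus holds at most $k$ points. So an edge crossing a good cell has length at most $4$, and its nearer end is connected to that cell through nearby cells.

By planar duality, every square annulus with half-sides $m$ and $2m$ contains a circuit of good cells. Circuits centered at neighboring points of $(3m/2)\mathbb Z^2$ intersect, so they form one network. A vertex in a component of diameter above $20m$ has a path crossing the circuit around it, and hence joins the network within distance $Cm$.

Therefore the anchored vertices are exactly those joined to the network. This remains true if the two thresholds in the definition change by bounded factors, or are replaced by those of level $t+1$. Other components have at most $Cm^3$ vertices. Every point is within $4m$ of an anchored vertex.

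Two anchored vertices at distance $d$ are joined within distance $Cm$ of their segment. Counting the vertices in that region gives
$$d/m\le T\le m^4(d+1).\tag{23}$$

*Large levels: concentration.* Consider the homogeneous process in a disc of radius $q^{3/2}$. Fix two points at distance $q$ from each other, within $3q$ of the center. Let $T_*$ be the hop distance between their nearest anchored vertices. By (23), on tame configurations it is determined inside the disc.

Take a shortest path in one tame configuration, and let $I$ be the set of cells within $m^2$ of it. Then $|I|\le Cm^8q$. Suppose a second tame configuration differs from the first in $j$ cells of $I$.

At most $Cm^5j$ vertices of the path are within $m^2$ of a changed cell. The others remain anchored, and consecutive ones remain adjacent. Bridging the gaps and the two ends by (23) shows that $T_*$ increases by at most
$$Cm^{10}(j+1).\tag{24}$$
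An increase of $q^{3/4}$ therefore needs $j/\sqrt{|I|}\ge cq^{1/4}m^{-14}\ge m$. By Talagrand's inequality and isotropy, $|T_*-\mu_tq|\le q^{3/4}$ outside a negligible event. Also $\mu_t\ge1/(2m)$ by (23).

A union bound over a net of endpoints, with (23), now gives
$$T(x_1,x_2)=\mu_tq\,(1+O(q^{-1/5}))\quad\text{if }\big||x_1-x_2|-q\big|\le m^2,\tag{25}$$
for all anchored $x_1,x_2$ within $2q$ of the center.

Now compare the actual process near a point $x_0$ with the one of constant intensity $np(x_0)$, using the unit $\ell(x_0)$. On a disc of radius $q^{3/2}$, the likelihood ratio has second moment at most $\exp(Ckq^6r^2)\le C$. By Cauchy–Schwarz, outside a negligible event, (25) holds in local units at all points of a unit grid in $B(w,900\rho)$. By (23) and (24), adding two points does not affect it.

*Large levels: chaining.* For an upper bound on $T$, cut the segment $[x_1,x_2]$ into steps of local length $q$. For a lower bound, cut a shortest path each time it first reaches local distance $q$ from the previous cut. Stop if it leaves $B(w,900\rho)$, since it has then already traveled farther than $|x_1-x_2|$. By (5), (23) and (25),
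$$\big|T/\mu_t-|x_1-x_2|\big|\le Cs(q^{-1/5}+h^{-1/2})+Cm^5q\le sh^{-\gamma},$$
where we used $h\le s^2$. This proves (ii).

For endpoints in $B(w,5\rho)$, (ii) keeps a shortest path inside $B'$. Each of its vertices $\xi$ satisfies $|x_1-\xi|+|\xi-x_2|\le|x_1-x_2|+3sh^{-\gamma}$. So $\xi$ is within $Csh^{-\gamma/2}$ of the segment, which proves (iii).

*Large levels: counts.* The indicator $\chi_t(x_1)$ depends on a disc of radius $Cm^3$. Replacing the intensity there by $np(x_1)$ costs $C\sqrt k\,m^6r\le C/h$ in total variation. On tame configurations the change of unit has no effect. This gives the stated probability of being anchored.

For (i), divide a square into blocks of side $Cm^3$ and truncate the block counts at $Cm^7$. Split the blocks into boundedly many independent classes, and apply Hoeffding's inequality to each.

A vertex is anchored unless its cell is bad or is surrounded by a circuit of bad cells. Summing over circuits gives $1-\theta_t\le Ce^{-ck}$.

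*Both cases.* At a large level $t$, apply (ii) at levels $t$ and $t-1$ to one anchored pair at distance $\asymp s_{t-1}$. Both estimates hold together with positive probability, so $\mu_t/\mu_{t-1}=1+O(\eta_t)$. By (4), $\mu_t=1+O(k^{-c})$ at all levels. This gives the comparison of $D_t$ with $T$.

The first claim of (iv) now follows from (ii). Recall that $\widehat F_t$ vanishes unless all six distances are at most $17s$. By induction on $t$, $\omega_t(z)$ depends only on the directed graph induced on the vertices within $40s$ hops of $x$. On $\mathcal G(z)$, this graph is determined by the points in $B_z$. ∎

**Lemma 2.** *Let $z$ have level $t\ge2$, let $z'$ be a child of $z$, and let $z''$ be a child of $z'$. Then $K_t^\circ(z,z')$ and $\kappa_{t-1}(z')$ depend only on points outside $B_{z''}$. The endpoints of $z$ and $z'$ also lie outside $B_{z''}$.*

**Proof.** Use coordinates in which $x',y'=(\mp\frac12,0)$ and $z$ lies below $z'$. Up to errors of $0.002$ in each coordinate, the midpoint of $z''$ is $(0,\pm a_{t-1})$. To the same accuracy, the four segments from $x',y'$ to $x,y$ have directions $(\pm\frac12,-a_t)$.

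Without these errors, the segments reach height $-a_{t-1}$ at the abscissae $\pm\frac12\pm a_{t-1}/(2a_t)$. All have absolute value at least $1/4$, because $a_{t-1}/a_t\in\{1/2,2\}$. The segment $[x',y']$ is at distance at least $0.9$ from the midpoint of $z''$, and $[x,y]$ is at distance at least $cM_t$.

So the midpoint of $z''$ is at distance at least $1/10$ from all six segments. In these coordinates, the radius of $B_{z''}$, the width $2\varrho_t$ and the range of $\chi_t$ are all $O(k^{-c})$. ∎

**Lemma 3.** *Let $z$ be a frame of level $1$.*

*(i) Outside a negligible event, $c_1\sum_{z'}|\omega_0(z')|\le Ck^{-1/2}M_1^3$, where the sum is over sample children.*

*(ii) $\mathbb E(K_1\omega_0)(z)=\ell\,e\cdot\nabla u(w)+O(rk^{-c})$.*

**Proof.** (i) Put $\delta=k^{-1/2}M_1^2$. Since $r\le k^{-1/2}$, the relative variation of $p$ on $B_z$ is $o(\delta)$. By Chernoff's bound, outside a negligible event, every vertex in $B(w,5\rho)$ has neighborhood radius in $\ell(w)[1-\delta,1+\delta]$, and has at most $Ck\delta$ points at distances in this interval. Every one-way edge between such vertices has a length in this interval. The sum is thus at most $Cc_1\cdot ks_1^2\cdot k\delta\le CM_1\delta$.

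(ii) Fix $w'$ and $e'$, and write $g=e'\cdot\nabla u(w')$. The intensity mass of $B(w'\pm\rho'e'/2,\rho')$ is increasing in $\rho'$. For $\rho'\le4\ell$ it equals
$$\Lambda_\pm(\rho')=\frac{k\rho'^2}{\ell(w')^2}\big(1\pm\rho'g/2+O(r^2)\big).$$
With $\Gamma$ a Gamma$(k)$ variable,
$$\mathbb E\omega_0(z')=\mathbb P(\Gamma>\Lambda_-(\rho'))-\mathbb P(\Gamma>\Lambda_+(\rho')).$$
Under $P_1$, the variable $\rho'/\ell$ has density $\psi(\xi)=2\xi\varphi(2\xi-2)$. Let $\Psi$ be its distribution function.

We integrate over $\rho'$ with $\Gamma$ fixed. Values $\Gamma>9k$ contribute zero. For the others, $\Lambda_\pm=\Gamma$ at
$$\rho_\pm=\rho_0\big(1\mp\rho_0g/4+O(r^2)\big),\qquad\rho_0=\ell(w')\sqrt{\Gamma/k}.$$
The integral is then
$$\Psi(\rho_-/\ell)-\Psi(\rho_+/\ell)=\psi(\rho_0/\ell)\,\frac{\rho_0^2\,g}{2\ell}+O(r^2).$$
Since $\psi(1)=2$ and $\mathbb E|\rho_0/\ell-1|=O(k^{-c})$, its expectation is $\ell g+O(rk^{-c})$.

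The intensity factor in Mecke's formula is $n^2p(x')p(y')=(k/(\pi\ell(w')^2))^2(1+O(r^2))$. Integrate over $w'$ and $e'$, using (5) and $|e'-e|\le C/M_1$. ∎

**Lemma 4.** *For the sample of size $n$, with probability $1-O(1/n)$, all vertices $x$ and all $y\in\mathcal A(x)$ satisfy $|x-y|\le C\sigma$.*

**Proof.** Use the cells of side $r$ that meet $\Omega$. Call a cell *full* if each of its points in $\Omega$ has more than $k$ sample points within distance $C_1r$. By convexity, we can choose $C_1$ so that a cell fails to be full with Poisson probability at most $e^{-k}$. These events have finite range of dependence.

Counting connected sets of cells shows that, except with probability $Cr^{-2}e^{-s_L}$, at least half the cells in every connected set of $s_L$ or more cells are full. Passing to a sample of size $n$ costs a factor $C\sqrt n$, and $s_L\ge n^{1/12}$.

As in Lemma 1, a mutual edge through a full cell has length at most $2C_1r$. So each edge meets $O(1)$ full cells. If $y\in\mathcal A(x)$, a path of at most $2s_L$ edges joins $x$ to $y$. It meets $O(s_L)$ full cells, and hence $O(s_L)$ cells in all. ∎

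**Lemma 5.** *Let $S$ be a unit square and $\xi\ge1$. Let $\mathsf b$ be the bisector of two points. Let $\mathsf c$ be a fixed line, the bisector of a different pair, or the circle centered at one point and passing through another. The integral of $\alpha(\mathsf b,\mathsf c)$ over all positions of the defining points within distance $\xi$ of $S$ is at most $C\xi^C$. If $\mathsf c$ is a fixed circle of radius $R_0\ge1$, the bound is $C\xi^C\sqrt{R_0}$.*

**Proof.** If $\mathsf c$ is a circle defined by the same two points as $\mathsf b$, the curves cross at a fixed nonzero angle, and $\alpha\le C$.

Otherwise, one of the points defining $\mathsf b$ is not used by $\mathsf c$. Write it in polar coordinates about the other point defining $\mathsf b$. The integral over this point is then at most $C\xi$ times the integral over all lines meeting $S$, parametrized by direction and offset.

If $\mathsf c$ is a line, then $\alpha\le C/\epsilon$, where $\epsilon$ is the larger of the angle between the lines and the distance from $\mathsf b\cap S$ to $\mathsf c$. The lines with $\epsilon\le\epsilon_0$ have measure $O(\epsilon_0^2)$, so the integral is bounded.

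If $\mathsf c$ is a circle of radius $R_0$ whose center is at distance $R_0+d$ from $\mathsf b$, the formula for chord lengths gives $\alpha\le C(1+\sqrt{R_0/|d|})$. For each direction, the offset ranges over an interval of length at most $2$. The integral is therefore at most $C(1+\sqrt{R_0})$. ∎
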